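# K-Means on Product Manifolds: Near-Linear Time in Rank One, APX-Hard in Higher Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

**We determine on which product manifolds K-Means can be solved quickly to any prescribed accuracy.** Yuan, Liu and Nie asked for fast clustering on products of spherical, Euclidean and hyperbolic spaces. We show that, in fixed dimension, the answer depends only on the number of hyperbolic factors. With at most one, a $(1+\varepsilon)$-approximation of the global optimum can be computed in near-linear time, for any number of clusters and any curvatures. With two or more, approximation within a certain absolute constant is NP-hard. This happens already on the four-dimensional manifold $\mathbb H^2\times\mathbb H^2$. **The same dichotomy holds for all simply connected Riemannian symmetric spaces, and is decided by the rank of the factor of noncompact type.** In particular, K-Means has a near-linear approximation scheme on $2\times2$ positive definite matrices and is APX-hard on $3\times3$ ones.

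## 1 Introduction

Products of constant-curvature spaces are used to represent data that combine hierarchical, periodic and flat structure [2]. The list of factors is called the signature. It is usually chosen to fit the data, and algorithms are then applied factor by factor in the same way for every signature.

Yuan, Liu and Nie [1] pose the problem of clustering such data quickly. They observe that the direct extension of Lloyd's method needs an inner Riemannian optimization in every round. They attribute this to hard assignments, and remove the inner loop by passing to a fuzzy objective. Their convergence analysis is local. It leaves open whether a nearly optimal K-Means clustering can be found quickly at all.

In Euclidean space the obstacle is dimension. Fixed dimension allows approximation schemes [3, 4], even in near-linear time [5], while unbounded dimension makes the problem APX-hard [6]. Neither result settles the question for a fixed product manifold. Its dimension is bounded, but a single hyperbolic factor destroys the doubling property used in [4, 5].

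We answer the question for every signature. Our contributions are as follows.

- We give a near-linear approximation scheme on the product of one hyperbolic space with any spherical and Euclidean factors. It optimizes the original hard objective, allows centers anywhere on the manifold, and computes no Fréchet mean.
- We prove that K-Means is APX-hard on every product with two hyperbolic factors, whatever their curvatures.
- We extend both results to a classification of all simply connected symmetric spaces.

Thus hard assignment alone does not prevent fast approximation, and low dimension alone does not ensure it. The boundary lies between the first hyperbolic factor and the second.

## 2 Preliminaries

### 2.1 Notations

The data form a multiset $X$ of $N$ points on a manifold $\mathcal M$ of dimension $D$, with geodesic distance $d$. The number of clusters $K$ is part of the input. We let $\Delta$ be a given upper bound on the ratio of the largest to the smallest nonzero distance in $X$.

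We write $B(p,t)$ for a closed ball and $u_+=\max(u,0)$. A partition *cuts* a set if the set meets two parts. A metric is *doubling* if every ball is covered by a bounded number of balls of half its radius.

### 2.2 Product Manifolds and Symmetric Spaces

On a Riemannian product, squared distances add. We consider manifolds
$$\mathcal M=\mathcal M_-\times Y, \tag{1}$$
where $\mathcal M_-$ is a symmetric space of noncompact type and $Y$ is a complete connected manifold of nonnegative sectional curvature. Either may be a point. The *rank* of $\mathcal M_-$ is the largest dimension of a totally geodesic flat in it. There are three main examples.

- In a product of constant-curvature spaces, $Y$ collects the spherical and Euclidean factors. The rank of $\mathcal M_-$ is the number of factors $\mathbb H^h$ with $h\ge2$.
- The space $\mathrm{SPD}(n)$ of positive definite matrices, with $d(P,Q)=\|\log(P^{-1/2}QP^{-1/2})\|_F$, splits as $(\mathrm{SL}_n(\mathbb R)/\mathrm{SO}_n)\times\mathbb R$. The first factor has rank $n-1$.
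- Every simply connected symmetric space has the form (1), with $Y$ the product of its Euclidean and compact factors.

### 2.3 K-Means

The Riemannian K-Means problem, Equation (3) of [1], is
$$\mathrm{OPT}=\min_{S\subset\mathcal M,\ |S|\le K}J(S),\qquad J(S)=\sum_{x\in X}d(x,S)^2.$$

For the algorithm we use the real-RAM model. Unit cost is charged for arithmetic, comparisons, $\exp$, $\log$ and uniform random numbers. The same holds for distances and exponential maps in each factor, and for conversion to and from the coordinates of Appendix A.1.1. On constant-curvature products, these geometric operations are elementary formulas.

Hardness is proved in the ordinary bit model, for a fixed manifold with algebraic structure constants. Points are given in normal coordinates at a base point. Related work is discussed in Appendix B.

## 3 Our Results and Method

### 3.1 A Near-Linear Scheme in Rank at Most One

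**Theorem 3.1.** *Let $\mathcal M$ have the form (1) with $\operatorname{rank}\mathcal M_-\le1$, and let $0<\varepsilon<1$. A randomized algorithm returns at most $K$ centers, and an assignment of $X$ to them, whose cost is at most $(1+\varepsilon)\mathrm{OPT}$ with probability at least $9/10$. Its expected running time is*
$$f(\varepsilon,D)\,N\log^{O(1)}(N\Delta).$$
*The exponent is absolute, and $f$ depends neither on $K$ nor on the curvatures. Appendix A.1 contains the proof.*

Schemes for doubling metrics divide a region into a bounded number of smaller cells. Here the number of cells is unbounded. Moreover, $\mathbb H^h\times\mathbb R$ contains flat planes, so it is not tree-like either.

We show that the cells can nevertheless be arranged in a random tree of bounded depth and given labels from a bounded set. The distance between two cells is then nearly determined by their labels and the depth of their common ancestor. The tree records hyperbolic branching, and the labels record height and position in $Y$. A dynamic program needs to remember only which labels contain a center.

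### 3.2 Hardness in Rank at Least Two

**Theorem 3.2.** *There is an absolute constant $\varepsilon_0>0$ with the following property. For every fixed $\mathcal M$ of the form (1) with $\operatorname{rank}\mathcal M_-\ge2$, it is NP-hard to approximate $\mathrm{OPT}$ within a factor $1+\varepsilon_0$. This holds for data within distance $O(\log N)$ of the base point, with coordinates of $O(\log N)$ bits. Appendix A.2 contains the proof.*

We encode a graph in the directions leaving one point. Each vertex becomes a heavy data point and each edge a light one. A center at a vertex point saves one unit on each incident edge point. With two hyperbolic factors, incidence is expressed by sharing a direction in one of the factors. In $\mathrm{SPD}(3)$ it is the incidence of points and lines in the projective plane. Every space of higher rank contains one of these two geometries.

### 3.3 The Classification

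Theorems 3.1 and 3.2 apply to the examples of Section 2.2 as follows.

**Corollary 3.3.** *In each family below, K-Means on a fixed manifold has a near-linear approximation scheme under the stated condition, and is APX-hard otherwise.*

1. *Products of constant-curvature spaces: at most one factor is hyperbolic of dimension at least two.*
2. *$\mathrm{SPD}(n)$: $n\le2$.*
3. *Simply connected symmetric spaces: the factor of noncompact type has rank at most one.*

## 4 Consequences for the Benchmark Signatures

The table classifies the signatures that occur in [1].

| Worst-case complexity | Signatures |
|---|---|
| Near-linear scheme, already by the doubling theory [5] | $\mathbb R^4,\ \mathbb S^4,\ (\mathbb S^2)^2,\ \mathbb S^2\mathbb R^2$ |
| Near-linear scheme, by Theorem 3.1 | $\mathbb H^2,\ \mathbb H^4,\ \mathbb H^2\mathbb R^2,\ \mathbb H^2\mathbb S^2$, and $\mathbb R^j\mathbb S^j\mathbb H^j$ for $j=2,4,16$ |
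| APX-hard, by Theorem 3.2 | $(\mathbb H^2)^2,\ \mathbb S^2(\mathbb H^2)^2,\ (\mathbb H^2)^4$ |

Among the eight four-dimensional signatures considered there for graph embeddings, exactly one is hard, namely $(\mathbb H^2)^2$.

## 5 Conclusion

On a fixed product manifold, K-Means either has a near-linear approximation scheme or is APX-hard, and the signature shows which case holds. Splitting a hyperbolic factor in two keeps the dimension unchanged but can move the problem from the first case to the second.

## 6 Limitation

The results are asymptotic and worst-case, and we report no experiments. Our bound on $f$ is triply exponential in a power of $1/\varepsilon$, so the scheme is not practical as it stands. We count real operations and do not analyze its bit precision. The constant $\varepsilon_0$ is small, and we do not determine the best approximation ratio in higher rank. Neither theorem concerns the fuzzy objective.

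## A Proofs of Theorems

### A.1 Proof of Theorem 3.1

#### A.1.1 Standard Facts

We may assume that $H=\mathcal M_-$ has rank exactly one. Otherwise we add a hyperbolic factor in which all data agree, and project the output back. We rescale the whole metric so that $H$ has the normalization in Fact 1.

**Fact 1** ([7, 8]). There are coordinates $p=(z,h)\in Z\times\mathbb R$ on $H$, where $Z$ is an abelian or Heisenberg-type group. If $z^{-1}z'=(\xi,\zeta)$, then
$$4e^{2(h+h')}\cosh^2d_H(p,p')=\big(e^{2h}+e^{2h'}+|\xi|^2/4\big)^2+|\zeta|^2. \tag{2}$$
The function $\rho(z,z')=(|\xi|^4/16+|\zeta|^2)^{1/4}$ is a metric on $Z$. It is doubling, because the Haar measure of a ball is proportional to a fixed power of its radius. The curvatures of $H$ lie in $[-4,-1]$. For real hyperbolic space $\zeta=0$, and (2) is the half-space formula with vertical coordinate $e^h$.

By (2), vertical lines have unit speed and the height $h$ is 1-Lipschitz. Put
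$$m(p,p')=\max\{h,\ h',\ \log\rho(z,z')\}.$$
The right side of (2) lies between $e^{4m}$ and $9e^{4m}$. Hence
$$\big|d_H(p,p')-(2m(p,p')-h-h')\big|\le2. \tag{3}$$
It is also at least $4e^{2(h+h')}+\rho^4$, so $\rho^2\le2e^{h+h'}\sinh d_H$. Hence
$$d_H(p,p')\le t\quad\Longrightarrow\quad\rho(z,z')\le\sqrt{2t}\,e^{h+t}. \tag{4}$$

**Fact 2** (comparison geometry). On a tangent ball of radius $R$, the exponential map of $H$ is noncontracting and $e^{2R}$-Lipschitz. So subsets of $H$ of bounded diameter are doubling. The manifold $Y$ is doubling by the Bishop–Gromov inequality, with a constant depending only on $D$. By Toponogov's theorem, $d_Y(\mathrm{Exp}_yv,\mathrm{Exp}_yw)\le|v-w|$ whenever $v$ gives a minimizing geodesic.

Consequently, consider any ball in $Y$, or any ball of bounded radius in $\mathcal M$. The image of a tangent grid of bounded size approximates all its points within any fixed fraction of its radius.

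**Fact 3** ([9], net-trees and well-separated pairs). Given $n$ points in a doubling metric and $r>0$, one can compute the following in expected time $O(n\log n)$: an $\Omega(r)$-separated subset, a point of this subset within $r$ of each input point, and all pairs in the subset at distance at most $20r$. We call the subset an *$r$-net*.

Below, constants in running times and cardinalities may depend on $D$ and $\varepsilon$. Constants in probability bounds depend only on $D$. Constants in cost bounds are absolute.

#### A.1.2 Proof Details

Assume that $\varepsilon\le1/4$ and that $X$ has more than $K$ distinct points. We maintain a set $L$ of at most $K$ centers and an assignment $x\mapsto f_x\in L$. Its cost is $\Phi=\sum_xd(x,f_x)^2\ge\mathrm{OPT}>0$. We describe one round, which produces a solution of cost $\Phi'$ with
$$\mathbb E\,\Phi'\le\mathrm{OPT}+O(\varepsilon)\Phi. \tag{5}$$
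Put $\mu=\sqrt{\Phi/N}$ and $\eta=\varepsilon^3$. The five lemmas stated here are proved in A.1.3.

**Step 1: candidate centers.**

**Lemma 1.** *In time $O(N\log N)$ one can compute a set $F\subset\mathcal M$ of size $O(N\log N)$ that contains a set $S$ with $|S|\le K$ and $J(S)\le\mathrm{OPT}+O(\varepsilon)\Phi$.*

Let $V=X\cup L\cup F$. Let $S^*$ minimize $J$ among subsets of $V$ of size at most $K$. Then
$$J(S^*)\le\min\{\Phi,\ \mathrm{OPT}+O(\varepsilon)\Phi\}. \tag{6}$$

**Step 2: a surrogate distance.**

**Lemma 2.** *For $r>0$, one can draw in near-linear expected time a partition of $V$ into parts of diameter at most $r$. For each $p\in V$ and $t>0$, it cuts $V\cap B(p,t)$ with probability $O(\sqrt{t/r})$.*

We adapt the following notion from [10]. A *tree model* on a finite set $U$ consists of successively finer partitions $\Pi_0=\{U\},\Pi_1,\dots,\Pi_w$, a labelling $\lambda$ of $U$, and a table $g$. It defines
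$$\tilde d(p,q)=g\big(\lambda(p),\lambda(q),j(p,q)\big),$$
where $j(p,q)$ is the largest $j$ such that $p$ and $q$ share a part of $\Pi_j$.

**Lemma 3.** *Let $\Lambda\ge8$ be an integer, and let a finite set $U\subset\mathcal M$ have diameter at most $\Lambda r$. In near-linear expected time one can draw a tree model on $U$ such that:*

1. *its depth and number of labels are bounded in terms of $D$ and $\Lambda$;*
2. *$d\le\tilde d\le\Lambda r$ always;*
3. *for each $p\in U$, with probability $1-O(\Lambda e^{-\Lambda})$, all $q\in U$ satisfy $\tilde d(p,q)\le d(p,q)+12r$.*

The constant $\Lambda$ is chosen in Lemma 4. Draw $\theta$ uniformly from $[0,1)$ and set
$$r_\ell=\mu\Lambda^{\ell-1-\theta},\qquad0\le\ell\le\ell^*.$$
Here $\ell^*=O(\log N)$ is the least integer with $\mu\Lambda^{\ell^*-2}>5\sqrt\Phi/\varepsilon$.

Apply Lemma 2 independently at every scale $r_\ell$. The *cells of level $\ell$* are the parts of the common refinement of the partitions at scales $r_\ell,\dots,r_{\ell^*}$. Choose a representative point in each cell. For each cell of level $\ell+1$, apply Lemma 3 to the representatives of its children, with $r=r_\ell$ and fresh randomness. Write $\tilde d(A,A')$ for the value on two children.

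For $p\in V$ and $S\subset V$, define $\delta(p,S)$ from the lowest cell $P$ that contains $p$ and meets $S$.

- If there is no such cell, $\delta(p,S)=\infty$.
- If $P$ has level $0$, then $\delta(p,S)=r_0$.
- If $P$ has level $\ell+1$, let $A$ be its child containing $p$. Then $\delta(p,S)=2r_\ell+\min_{A'}\tilde d(A,A')$, where $A'$ ranges over the children that meet $S$.

The triangle inequality gives $\delta(p,S)\ge d(p,S)$.

**Lemma 4.** *One can choose $\Lambda=\Lambda(D,\varepsilon)\ge1/\eta$ so that the following holds. For each $p\in V$ and $t\in[\mu,5\sqrt\Phi/\varepsilon]$, there is an event $\mathcal E(p,t)$ of probability at least $1-\eta$ on which*
$$\delta(p,S)\le d(p,S)+\eta t\quad\text{for all }S\subset V\text{ with }d(p,S)\le t.$$

**Step 3: a surrogate objective.** When these events fail, the error may be unbounded. We therefore split the cost of $x$ into a bounded part, charged at $x$, and a remainder, charged at $f_x$. Put
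$$R_x=d(x,f_x)+\mu,\qquad T_x=R_x/\varepsilon,$$
$$\psi_x(u)=\min(u,T_x)^2,\qquad\chi_x(u)=\big((u+R_x)^2-T_x^2\big)_+,$$
$$\Psi(S)=\sum_{x\in X}\Big[\psi_x\big(\delta(x,S)\big)+\chi_x\big(\delta(f_x,S)\big)\Big].$$
Let $\Psi^*$ be the minimum of $\Psi$ over $S\subset V$ with $|S|\le K$.

The splitting loses little. For every $s\ge0$,
$$\psi_x(s)+\chi_x(s+R_x)\le(1+12\varepsilon)s^2. \tag{7}$$
Indeed, if $s+2R_x\le T_x$, the second term vanishes. Otherwise $s\ge T_x/2$, so $R_x\le2\varepsilon s$. The left side is then at most $(s+2R_x)^2\le(1+4\varepsilon)^2s^2$.

**Lemma 5.** *There is an algorithm with running time $O(N\log^{O(1)}N)$ which, whenever $\Psi^*\le\Phi$, finds $S\subset V$ with $|S|\le K$ and $\Psi(S)\le\Psi^*+3\varepsilon\Phi$. For each $p$ with $\delta(p,S)<\infty$, it also finds a center of $S$ within $\delta(p,S)$ of $p$.*

Assign $x$ to the nearer of the centers found for $x$ and $f_x$. The latter exists because $\Psi(S)$ is finite. The resulting distance $u$ satisfies $u\le\delta(x,S)$ and $u\le R_x+\delta(f_x,S)$. Since $u^2=\min(u,T_x)^2+(u^2-T_x^2)_+$, this assignment costs at most $\Psi(S)$.

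We keep the old solution unless the new one is better. Whether or not $\Psi^*\le\Phi$, this gives
$$\Phi'\le\Psi^*+3\varepsilon\Phi. \tag{8}$$

**Step 4: the surrogate optimum is small.** This step is used only in the analysis. It adapts the exchange of badly cut centers in [5].

Regard $L$ and $S^*$ as lists of length $K$, with repetitions if needed. Map each $f\in L$ to a nearest entry $\pi(f)$ of $S^*$. Match each entry in the image of $\pi$ to its nearest preimage, and extend this to a bijection between the two lists.

Put $t_f=2d(f,S^*)+\mu$ and $\beta_x=R_x+d(x,S^*)$. By (6),
$$\sum_x\beta_x^2\le10\Phi,\qquad t_{f_x}\le\min\{2\beta_x,\ 5\sqrt\Phi\},\qquad\mu\le T_x\le2\sqrt\Phi/\varepsilon.$$
Call $f\in L$ *bad* if $f=f_x$ for some $x$ and $\mathcal E(f,t_f)$ fails. Form $S$ from $S^*$ by putting each bad $f$ in place of its partner. Then $|S|\le K$, and each entry of $S^*$ is replaced with probability at most $\eta$.

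For every $f\in L$, the entry $\pi(f)$ either survives or is replaced by a point within $d(f,\pi(f))$ of it. Therefore $d(f,S)\le2d(f,S^*)\le t_f$. It follows that $d(x,S)\le3\beta_x$ always. Also $d(x,S)\le d(x,S^*)$ unless the entry of $S^*$ nearest to $x$ is replaced. For $s_x=d(x,S)+\varepsilon\beta_x$, we obtain
$$\mathbb E\,s_x^2\le d(x,S^*)^2+(9\eta+7\varepsilon)\beta_x^2. \tag{9}$$

If $f_x$ is bad, then $f_x\in S$ and $\delta(f_x,S)=r_0\le\eta\mu$. Otherwise $\mathcal E(f_x,t_{f_x})$ applies to $S$. In both cases,
$$\delta(f_x,S)\le d(f_x,S)+\eta t_{f_x}\le s_x+R_x.$$

On $\mathcal E(x,T_x)$ we have $\psi_x(\delta(x,S))\le\psi_x(s_x)$. If $d(x,S)\le T_x$, this follows from $\eta T_x\le\varepsilon\beta_x$. Otherwise $\psi_x(s_x)$ is already the maximum value $T_x^2$. Failure of $\mathcal E(x,T_x)$ adds at most $\eta T_x^2\le\varepsilon\beta_x^2$ in expectation. With (7) and (9), this yields
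$$\mathbb E\,\Psi^*\le\mathbb E\,\Psi(S)\le\sum_x\big[(1+12\varepsilon)\mathbb E\,s_x^2+\varepsilon\beta_x^2\big]\le J(S^*)+O(\varepsilon)\Phi.$$
Together with (6) and (8), this proves (5).

**Step 5: iteration.** Start by assigning all data to one data point, at cost $\Phi_0$. In an optimal solution two distinct points share a center, so $\Phi_0\le2N\Delta^2\,\mathrm{OPT}$. For $\varepsilon$ below an absolute constant, (5) gives
$$\mathbb E\,\Phi_i\le(1+O(\varepsilon))\mathrm{OPT}+2^{-i}\Phi_0.$$
After $O(\log(N\Delta/\varepsilon))$ rounds, the nonnegative variable $\Phi_i-\mathrm{OPT}$ has expectation $O(\varepsilon)\mathrm{OPT}$. Markov's inequality and a rescaling of $\varepsilon$ finish the proof. ∎

#### A.1.3 Proofs of Lemmas

**Proof of Lemma 1.** For each $x\in X$ and each $t=2^i\mu$ with $0\le i\le\lceil\log_2N\rceil$, add the following points to $F$.

- If $t\le1/\varepsilon$, add a set that approximates $B(x,t)$ within $\varepsilon t$.
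- If $t>1/\varepsilon$, take a set that approximates, within $\varepsilon t$, the ball of radius $t/\varepsilon$ in $Y$ about the $Y$-component of $x$. Add its product with the points $(z(x),h(x)+j\varepsilon t)\in H$, for integers $0\le j\le2/\varepsilon^2$.

By Fact 2, each pair $(x,t)$ contributes boundedly many points.

Let $A$ be an optimal cluster with center $c$. Let $\sigma\le\sqrt\Phi$ be the root mean square of $d(x,c)$ over $A$, and let $t$ be the least listed scale with $t\ge\sigma$. We claim that some candidate has root mean square distance at most $\sigma+10\varepsilon t$ from $A$. Some $x\in A$ lies within $t$ of $c$, which settles the case $t\le1/\varepsilon$.

Suppose that $t>1/\varepsilon$. The set $A'=\{x\in A:d(x,c)\le t/\varepsilon\}$ omits at most an $\varepsilon^2$ fraction of $A$. Choose $x^*\in A'$ minimizing $m(x,c)$, evaluated on the $H$-components, and let $m^*$ be the minimum. By (3), both $m(x,c)-h(c)$ and $m(x,c)-h(x)$ are at most $d(x,c)+2$. Thus
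$$0\le m^*-h(c)\le2t,\qquad0\le m^*-h(x^*)\le2t/\varepsilon.$$

Move $c$ vertically to height $m^*$, obtaining $c'$. For $x\in A'$ we have $m(x,c')\le m(x,c)$. By (3), the distance to $x$ increases by at most $4$ in $H$, and hence also in $\mathcal M$. For the other points it increases by at most $2t$. So the root mean square increases by at most $4+2\varepsilon t$.

Finally, $\log\rho(z(x^*),z(c))\le m^*$. By (3), the point $(z(x^*),m^*)$ is within $2$ of the $H$-component of $c'$. Some candidate generated by $(x^*,t)$ is therefore within $2+2\varepsilon t$ of $c'$. The total increase is at most $6+4\varepsilon t\le10\varepsilon t$, as claimed.

The cost of $A$ rises by at most $45\varepsilon|A|t^2$. Since $t\le\max(\mu,2\sigma)$, the sum of $|A|t^2$ over all clusters is at most $5\Phi$. ∎

**Proof of Lemma 2.** We first recall the usual construction for a doubling metric (compare [23]). Order an $r/4$-net, and draw one radius $\varrho$ uniformly from $[r/4,r/2]$. Assign each point to the first net point within distance $\varrho$. For $t\le r$, the ball $B(p,t)$ can be cut only if $|d(p,q)-\varrho|\le t$ for one of the $O(1)$ net points $q$ within $2r$ of $p$. So it is cut with probability $O(t/r)$. Fact 3 gives the running time. We call this a *doubling partition* of diameter $r$.

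Next consider $H$ with $r\ge8$, and put $u=r/8$. Divide the heights into intervals $[a,a+u)$ with a uniformly random shift. Within each interval, split the $z$-coordinates by a doubling partition of $\rho$-diameter $e^{a+3u}$. By (3), the parts have diameter at most $6u+2\le r$. At the scales we use, binary search locates the interval of a point in time $O(\log(N\Delta))$.

For $t\le u$, the intervals cut a ball of radius $t$ with probability at most $2t/u$. If they do not, (4) places its $z$-coordinates in a $\rho$-ball of radius $\sqrt{2t}\,e^{a+2u}$. That ball is cut with probability $O(\sqrt t\,e^{-u})=O(\sqrt{t/r})$. For $t>u$ the claimed bound is trivial.

For $r<8$, first partition $H$ with diameter $8$. Each part is doubling by Fact 2, and we split it by a doubling partition of diameter $r$. For $H\times Y$, take the product of partitions of diameter $r/2$ in the two factors. ∎

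**Proof of Lemma 3.** We may replace $\tilde d$ by $\min(\tilde d,\Lambda r)$ at the end, so we ignore that upper bound.

If $r\le\Lambda$, then $U$ has diameter at most $\Lambda^2$. By Fact 2 it has an $r$-net of bounded size. Label each point by a net point within $r$, and let $\tilde d$ be the distance between the labels plus $2r$. Then $d\le\tilde d\le d+4r$.

Now let $r>\Lambda$. Let $h_0$ be the height of some point of $U$, and put
$$a_j=h_0+(2\Lambda-j)r,\qquad0\le j\le3\Lambda.$$
All heights in $U$ are at least $a_{3\Lambda}$. By (3), $m(p,q)\le a_0$ for all $p,q\in U$. For each $j\ge1$, draw a doubling partition of the $z$-coordinates of $\rho$-diameter $e^{a_j}$. Let $\Pi_j$ be the common refinement of the first $j$ of them.

Label $p$ by $(\hat h_p,\hat y_p)$. Here $\hat h_p$ is the largest $a_j$ not exceeding $h(p)$. The point $\hat y_p$ belongs to an $r$-net of the projection of $U$ to $Y$, and lies within $r$ of the projection of $p$. The number of labels is bounded. Define
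$$\tilde m=\max\{\hat h_p+r,\ \hat h_q+r,\ a_{j(p,q)}\},$$
$$\tilde d(p,q)^2=(2\tilde m-\hat h_p-\hat h_q+2)^2+\big(d_Y(\hat y_p,\hat y_q)+2r\big)^2.$$
Since $\log\rho(z(p),z(q))\le a_{j(p,q)}$, we have $\tilde m\ge m(p,q)$. So $\tilde d\ge d$ by (3).

Fix $p$. With probability $1-O(\Lambda e^{-r})$, for every $j\ge1$ the $j$-th doubling partition does not cut the $\rho$-ball of radius $e^{a_j-r}$ about $z(p)$. Assume this, take any $q$, and let $j=j(p,q)$. If $j<3\Lambda$, then
$$\log\rho(z(p),z(q))>a_{j+1}-r=a_j-2r.$$
If $j=3\Lambda$, then $a_j\le h(p)$. In both cases $\tilde m\le m(p,q)+2r$. The first bracket in $\tilde d$ is then at most $d_H+6r+4\le d_H+8r$, and the second is at most $d_Y+4r$. Hence $\tilde d\le d+12r$. ∎

**Proof of Lemma 4.** Put $\Gamma=\log\Lambda$, and define $\ell$ by $r_\ell\le t<r_{\ell+1}$. Then $0\le\ell<\ell^*$. Let $A$ be the cell of level $\ell$ containing $p$, and let $P$ be its parent. Let $\mathcal E(p,t)$ be the intersection of three events.

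1. $\Gamma r_\ell\le t\le r_{\ell+1}/\Gamma$. Since $\log_\Lambda(t/r_\ell)$ is uniform on $[0,1)$, this fails with probability at most $2\log\Gamma/\log\Lambda$.
2. $V\cap B(p,t)\subset P$. Given the first event, this fails with probability $\sum_{i>\ell}O(\sqrt{t/r_i})=O(\Gamma^{-1/2})$.
3. Part 3 of Lemma 3 holds for the representative of $A$ in the tree model of $P$. Given all the cells, this fails with probability $O(\Lambda e^{-\Lambda})$.

Suppose that all three hold and that $d(p,S)\le t$. If $A$ meets $S$, then $\delta(p,S)\le3r_\ell$ by part 2 of Lemma 3. Otherwise a nearest center lies in another child $A'$ of $P$, and
$$\delta(p,S)\le2r_\ell+\tilde d(A,A')\le d(p,S)+16r_\ell.$$
In both cases the error is at most $16t/\Gamma$. The three failure probabilities and $16/\Gamma$ tend to zero as $\Lambda\to\infty$. ∎

**Proof of Lemma 5.** For a cell $A$, put
$$W_A(u)=\frac{\varepsilon\Phi|A|}{|V|}+\sum_{x\in X:\ x\in A}\psi_x(u)+\sum_{x\in X:\ f_x\in A}\chi_x(u).$$
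The first term spreads an extra cost $\varepsilon\Phi$ evenly over $V$, so we minimize $\Psi+\varepsilon\Phi$. Call a cell *occupied* if it meets $S$. All costs charged in an occupied cell $A$ depend only on $S\cap A$. In an unoccupied cell, all points have the same value of $\delta$.

We first describe an exact recursion for the list $\mathcal L(A)$ of pairs (number of centers, cost charged in $A$) when $A$ is occupied. At level $0$, the single pair $(1,W_A(r_0))$ suffices.

Let $P$ have level $\ell+1$. Its tree model gives a rooted tree whose leaves are the children of $P$. Replace the branching at each part of $\Pi_j$ by a balanced binary tree whose internal nodes have index $j$. The lowest common ancestor of two leaves $A,A'$ then has index $j(A,A')$.

A *state* at a node is a pair $(I,\omega)$. The set $I$ consists of the labels of the occupied leaves below the node. For a label $a$, the value $\omega(a)$ is the smallest $\tilde d$ offered to a leaf with that label by the occupied children of $P$ elsewhere. It is an entry of $g$ or $\infty$. So the number of states is bounded.

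We keep one list for each state. At a leaf $A$, the list is $\mathcal L(A)$ if $I=\{\lambda(A)\}$, and is $\{(0,W_A(2r_\ell+\omega(\lambda(A))))\}$ if $I=\emptyset$. Other states have empty lists.

At a node of index $j$, consider all $I_1,I_2$ with $I_1\cup I_2=I$. Give its two children the states $(I_1,\omega_1)$ and $(I_2,\omega_2)$, where
$$\omega_i(a)=\min\Big\{\omega(a),\ \min_{b\in I_{3-i}}g(a,b,j)\Big\}.$$
Collect all sums of one pair from each of the two lists. The list $\mathcal L(P)$ is the union of the root lists with $I\ne\emptyset$ and $\omega\equiv\infty$.

Finally, combine the top-level cells by sums along a balanced binary tree, each cell offering $\mathcal L(A)\cup\{(0,W_A(\infty))\}$. By the definition of $\delta$, this recursion is exact. It has $O(|V|\log N)$ nodes and height $\tau=O(\log^2N)$.

Now trim every list as it is formed. Delete pairs of cost above $2\Phi$. All costs are at least $\varepsilon\Phi/|V|$. Divide this range into intervals of ratio $1+\varepsilon/\tau$, and keep in each only a pair with the fewest centers. The lists then have length $O(\log^3N)$.

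Suppose that $\Psi^*\le\Phi$, and follow an optimal solution through the recursion. By induction, at height $i$ some retained pair in the same state uses no more centers and costs at most $(1+\varepsilon/\tau)^i$ times as much. The cutoff never removes it, since $e^\varepsilon(1+\varepsilon)\Phi<2\Phi$. The final list therefore yields $S$ with $|S|\le K$ and
$$\Psi(S)\le e^\varepsilon(\Psi^*+\varepsilon\Phi)\le\Psi^*+3\varepsilon\Phi.$$

Each $W_A$ is evaluated at boundedly many arguments, which takes near-linear time in total. Back-pointers recover $S$. One upward pass stores a center for each occupied label at each node. One downward pass then stores a center attaining each $\omega(a)$, which gives the required center for every $p$. ∎

### A.2 Proof of Theorem 3.2

#### A.2.1 Proof Details

We use the gap version of vertex cover on cubic graphs [11]. For an absolute $\gamma_0\in(0,1)$, given a cubic graph $G_0$ on $n_0$ vertices and an integer $k_0$, it is NP-hard to distinguish cover number at most $k_0$ from cover number at least $k_0+\gamma_0n_0$.

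Subdivide every edge twice. This raises the cover number by exactly $|E(G_0)|$. The new graph $G$ has $n=4n_0$ vertices, maximum degree three, and an edge set $E$ of size $9n/8$. With $k=k_0+|E(G_0)|\le n$ and $\gamma=\gamma_0/4$, it is NP-hard to distinguish two cases:

- **Yes:** some $k$ vertices cover all edges of $G$.
- **No:** every set of at most $k$ vertices misses at least $\gamma n$ edges.

Consider a metric space with a point $o$, a point $a_u$ for each vertex $u$, and a point $b_e$ for each edge $e$. Write $|x|=d(o,x)$, and put $\sigma_{ue}=\sqrt{|b_e|^2-\mathbf 1[u\in e]}$. Say that a point $c$ *captures* $x$ if $d(c,x)<|x|-\eta$. The configuration is an *$\eta$-realization* of $G$ if:

- **(R1)** $|a_u|=1$, $1\le|b_e|\le3$, and $d(a_u,a_v)\ge3/2-\eta$ for $u\ne v$.
- **(R2)** $d(a_u,b_e)\ge\sigma_{ue}-\eta$ always, and $d(a_u,b_e)\le\sigma_{ue}$ when $u\in e$.
- **(R3)** Every point of the space captures at most two vertex points and at most four edge points.

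The following lemmas are proved in A.2.2. In Lemmas 6 and 7, $\eta>0$ is fixed and the metric is divided by a suitable $R=\Theta(\log n)$.

**Lemma 6.** *An $\eta$-realization can be constructed in polynomial time in the product of two hyperbolic planes of any fixed curvatures.*

**Lemma 7.** *The same holds in the space $\mathcal P=\mathrm{SL}_3(\mathbb R)/\mathrm{SO}_3$ of positive definite $3\times3$ matrices of determinant one.*

**Lemma 8.** *If $\operatorname{rank}\mathcal M_-\ge2$, then $\mathcal M$ contains an isometric copy of a product of two hyperbolic planes or of a rescaled $\mathcal P$, and admits a 1-Lipschitz retraction onto this copy.*

By Lemma 8, data in this copy have the same optimum there as in $\mathcal M$. So it suffices to derive a gap from a realization. Set
$$W=\lceil600/\gamma\rceil,\qquad\eta=\frac{\gamma}{24(W+6)},\qquad K=k+1.$$
The data consist of $W$ copies of each $a_u$, one copy of each $b_e$, and $\lceil(W+11)n/\eta^2\rceil$ copies of $o$. Thus $N=\Theta(n)$. The single center $o$ has cost
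$$J_0=Wn+\sum_e|b_e|^2\le(W+11)n.$$

**Yes case.** Open $o$ and the $k$ points $a_u$ of a cover. Each chosen vertex saves $W$, and each edge saves at least $1$ by (R2). Hence
$$\mathrm{OPT}\le J_0-kW-|E|. \tag{10}$$

**No case.** An optimal solution costs at most $J_0$, so one of its centers is within $\eta$ of $o$. That center captures nothing. Assign each vertex or edge point $x$ to a nearest center $c$, and call $|x|^2-d(x,c)^2$ its *saving*. Then $\mathrm{OPT}$ is at least $J_0$ minus the total saving, counted with multiplicity.

A point not captured by its center saves at most $6\eta$. Together, such points save at most $6\eta(W+2)n$.

Let $c$ be one of the at most $k$ remaining centers. Let $a_u$ be a nearest vertex point to $c$, at distance $y$. We bound the saving of the points that are assigned to $c$ and captured by it.

*Suppose that $y>2/5$.* A single captured vertex point saves at most $21W/25$. By (R1) and the triangle inequality, two of them save at most
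$$W\big(2-\tfrac12(3/2-\eta)^2\big)\le0.9W.$$
By (R3) there are no more, and the captured edge points save at most $4\cdot9\le0.1W$. The total is at most $W$.

*Suppose that $y\le2/5$.* All other vertex points are farther than $1$ from $c$, and $a_u$ saves at most $W(1-y^2)$. By (R2) and $\sigma_{ue}\le3$,
$$d(c,b_e)^2\ge(\sigma_{ue}-\eta-y)_+^2\ge|b_e|^2-\mathbf 1[u\in e]-6(y+\eta).$$
At most four edge points are captured, and $24y-Wy^2\le144/W$. The total is therefore at most
$$W+144/W+24\eta+\#\{e\ni u:\ b_e\text{ is assigned to }c\}.$$

Summed over the centers, the last term counts distinct edges covered by at most $k$ vertices. It is thus at most $|E|-\gamma n$. The overall saving is at most
$$kW+|E|-\gamma n+\big(144/W+6\eta(W+6)\big)n\le kW+|E|-\gamma n/2.$$
Consequently,
$$\mathrm{OPT}\ge J_0-kW-|E|+\gamma n/2. \tag{11}$$

The thresholds (10) and (11) differ by a factor of at least $1+\gamma/(2W+22)$, which does not depend on $\mathcal M$.

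It remains to round the coordinates. Moving every data point by at most $\xi$ changes $\sqrt{\mathrm{OPT}}$ by at most $\xi\sqrt N$. Since $N=\Theta(n)$, a small absolute $\xi$ in the rescaled metric preserves an absolute gap. In the original metric, all points lie within $3R=O(\log N)$ of $o$. On a ball of radius $O(\log N)$, the exponential map of $\mathcal M_-$ is $N^{O(1)}$-Lipschitz, because the curvature is bounded. So $O(\log N)$ bits per normal coordinate suffice. ∎

#### A.2.2 Proofs of Lemmas

**Proof of Lemma 6.** We first work in the product of two stars, each made of $n$ half-lines, called legs, joined at a root. Let $o$ be the pair of roots. Write $s[i]$ for the point at distance $s$ on leg $i$. Then
$$d(x,x')^2=|x|^2+|x'|^2-2\langle x,x'\rangle,$$
where each star contributes $ss'$ to $\langle x,x'\rangle$ if the two legs agree, and $-ss'$ otherwise.

The vertices of $G$ are the vertices $v$ of $G_0$ and the pairs $(q,v)$, where $q$ is an edge of $G_0$ containing $v$. In the first star, reserve a leg for each $v$ and each $q$. In the second, reserve a leg for each $(q,v)$. Place the points as follows.

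| Object of $G$ | First star | Second star |
|---|---|---|
| vertex $v$ | $1[v]$ | root |
| vertex $(q,v)$ | $\frac35[q]$ | $\frac45[(q,v)]$ |
| edge from $v$ to $(q,v)$ | $1[v]$ | $2[(q,v)]$ |
| middle edge of $q$ | $\frac53[q]$ | root |

Vertex points have norm $1$, and edge points have norm $\sqrt5$ or $5/3$. Distinct vertex points have product at most $9/25-16/25=-7/25$, so their distance is at least $8/5$. An edge point has product exactly $1$ with each of its endpoints, since
$$1\cdot1=-\tfrac35+2\cdot\tfrac45=\tfrac53\cdot\tfrac35=1.$$
Its product with every other vertex point is negative. This gives (R1) and (R2) with $\eta=0$.

Let $c=(s[i],t[j])$. If $d(c,x)<|x|$, then $\langle c,x\rangle>0$, so $x$ shares a leg with $c$. At most three edge points use leg $i$, and at most one uses leg $j$. At most two vertex points use leg $i$, and at most one uses leg $j$.

To capture three vertex points, $c$ would have to capture both points of one edge $q=i$ and a point $(q',v)=j$ with $q'\ne q$. The corresponding products are $(3s-4t)/5$ and $(4t-3s)/5$, which cannot both be positive. This gives (R3) with $\eta=0$.

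We now transfer the configuration. In a plane of curvature $-\kappa^2$, take $n$ equally spaced rays from a base point. Let $\iota$ send $s[i]$ to the point at distance $Rs$ on ray $i$. After the metric is divided by $R$, the map $\iota$ is 1-Lipschitz and preserves norms. Conversely, let $\phi$ send a point $c$ of the plane to the point of the same rescaled norm on the leg whose ray is nearest in angle. Then $\phi\circ\iota$ is the identity.

In curvature $-1$, points with radii $a,b$ and angle $\vartheta$ satisfy
$$\cosh d=\cosh(a-b)\cos^2(\vartheta/2)+\cosh(a+b)\sin^2(\vartheta/2).$$
For $\vartheta\ge\pi/n$, this gives $d\ge a+b-\log(2n^2)$. Every ray other than the chosen nearest one makes at least this angle with $c$. For the nearest ray we use $d\ge|a-b|$. Thus, for every $c$ in the plane and every $x$ in the star,
$$\frac{d(c,\iota x)}R\ge d(\phi c,x)-\frac{\log(2n^2)}{\kappa R}.$$

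Apply $\iota$ and $\phi$ in both factors, and choose $R$ so that the total error is at most $\eta$. Taking $c=\iota a_u$ gives the lower bounds in (R1) and (R2). The upper bound in (R2) holds because $\iota$ is 1-Lipschitz. If $c$ captures $\iota x$, then $d(\phi c,x)<|x|$, which gives (R3). ∎

**Proof of Lemma 7.** We first choose vectors $v_u\in\mathbb Z^3$, and put $w_e=v_u\times v_{u'}$ for $e=\{u,u'\}$. We require that:

1. any three of the $v_u$ are independent;
2. the $w_e$ of any three edges with no vertex common to all three are independent.

Each requirement says that a polynomial of degree at most six in at most 18 coordinates is nonzero. None of these polynomials vanishes identically. For the second requirement, view $w_e$ as the projective line through the endpoints of $e$. Three disjoint edges can be placed on arbitrary lines. If two of the edges share a vertex, then under the first requirement their lines meet only there, and the third line avoids that point.

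There are $O(n^3)$ polynomials. Fix the coordinates one at a time, keeping every polynomial from becoming identically zero. Each polynomial excludes at most six values, so integers of size $O(n^3)$ suffice. Now normalize all $v_u$ and $w_e$ to unit length. All the determinants above have absolute value at least $n^{-C}$, for an absolute constant $C$.

Put $\tau=\lceil C\eta^{-1}\log n\rceil$ and $R=\sqrt6\,\tau$. Define
$$o=I,\qquad a_u=\exp\big(\tau(3v_uv_u^{\mathsf T}-I)\big),\qquad b_e=\exp\big(2\tau(I-3w_ew_e^{\mathsf T})\big).$$
From now on, $d$ denotes the distance divided by $R$. Then $|a_u|=1$ and $|b_e|=2$.

If $u\in e$, then $v_u\perp w_e$, so $a_u$ and $b_e$ commute. The difference of their logarithms has eigenvalues $0,3\tau,-3\tau$. Hence $d(a_u,b_e)=\sqrt3=\sigma_{ue}$.

For lower bounds, take $P,Q\in\mathcal P$. The logarithms of the eigenvalues of $P^{-1}Q$ sum to zero, so each is at most $2/\sqrt6$ times their Euclidean norm in absolute value. By the Rayleigh quotient bound, every $w\ne0$ satisfies
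$$d(P,Q)\ge\frac1{2\tau}\left|\log\frac{w^{\mathsf T}Pw}{w^{\mathsf T}Qw}\right|. \tag{12}$$
The same holds with $P^{-1},Q^{-1}$ on the right, since inversion is an isometry.

For $u\ne u'$, take a unit vector $w$ orthogonal to $v_u$ and to the vector of a third vertex. Then $|w\cdot v_{u'}|\ge n^{-C}$. So $w^{\mathsf T}a_uw=e^{-\tau}$ and $w^{\mathsf T}a_{u'}w\ge e^{2\tau}n^{-2C}$. Now (12) gives $d(a_u,a_{u'})\ge3/2-\eta$.

For $u\notin e$, we have $w_e^{\mathsf T}b_ew_e=e^{-4\tau}$ and $w_e^{\mathsf T}a_uw_e\ge e^{2\tau}n^{-2C}$. Hence $d(a_u,b_e)\ge3-\eta$. This proves (R1) and (R2).

Finally, let $c\in\mathcal P$ be arbitrary. By (12),
$$d(c,a_u)\ge1+\frac{\log(v_u^{\mathsf T}c^{-1}v_u)}{2\tau},\qquad d(c,b_e)\ge2+\frac{\log(w_e^{\mathsf T}c\,w_e)}{2\tau}. \tag{13}$$
For $P\in\mathcal P$ and vectors $y_1,y_2,y_3$, Hadamard's inequality gives
$$\prod_{i=1}^3y_i^{\mathsf T}Py_i\ge\det(y_1,y_2,y_3)^2.$$
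So in any triple covered by requirement 1 or 2, some factor is at least $n^{-2C}$. By (13), with $P=c^{-1}$ or $P=c$, the corresponding point is not captured.

Thus $c$ captures at most two vertex points. In a simple graph of maximum degree three, any four edges include three with no common vertex. So $c$ captures at most three edge points, and (R3) holds. ∎

**Proof of Lemma 8.** For a product of constant-curvature spaces, take a totally geodesic plane in each of two hyperbolic factors.

In general, let $\mathfrak g$ be the Lie algebra of the isometry group of $\mathcal M_-$. By [12, Théorème 7.2], $\mathfrak g$ contains a split semisimple subalgebra of the same real rank. Two simple roots of this subalgebra generate a split subalgebra of type $A_1\times A_1$, $A_2$, $B_2$ or $G_2$. The long roots of $B_2$ form $A_1\times A_1$, and those of $G_2$ form $A_2$. So $\mathfrak g$ contains $\mathfrak{sl}_2(\mathbb R)\oplus\mathfrak{sl}_2(\mathbb R)$ or $\mathfrak{sl}_3(\mathbb R)$.

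By the Karpelevich–Mostow theorem [13], a Cartan decomposition of a semisimple subalgebra extends to one of $\mathfrak g$. The corresponding orbit in $\mathcal M_-$ is a complete totally geodesic copy of the symmetric space of the subalgebra. Its metric is invariant, and hence standard up to a scaling of each simple factor. By homogeneity we may assume that it passes through the base point. This fixed inclusion is specified by polynomial conditions on the structure constants, so it can be chosen with algebraic coefficients.

The copy is closed and convex in the nonpositively curved space $\mathcal M_-$. Nearest-point projection onto it is therefore 1-Lipschitz. Place the copy at a fixed point of $Y$, and compose this projection with $\mathcal M\to\mathcal M_-$. ∎

## B Related Work about Clustering on Manifolds

Local search gives a constant-factor approximation for K-Means in every metric space [14]. For manifold data specifically, there are seeding methods on the sphere and the hyperboloid [15], the fuzzy method of [1], and fast heuristics for positive definite matrices [16]. None of these is an approximation scheme.

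The closest algorithmic result is the near-linear scheme of Cohen-Addad, Feldmann and Saulpic for doubling metrics [5]. Recent work sharpens the dependence on $\varepsilon$ in Euclidean space [17] and treats metrics in which only the clients or only the centers are doubling [18]. In Theorem 3.1 neither set need be doubling. Work in negative curvature includes nearest-neighbor structures, spanners, and schemes for TSP and Steiner tree [19, 20, 21], as well as coresets for $k$-center [22]. It concerns a single negatively curved space and does not cover mixed products.

Several tools in Appendix A.1 have earlier sources. Guiding a random hierarchy by a current solution, and opening its badly cut centers, comes from [5]. Random hierarchies for doubling metrics appear in [23], candidate centers in [24], and tree models for graphs in [10]. The description of negative curvature through a boundary metric, as in (3), is used in [19, 25]. Cells bounded by heights and boundary coordinates appear in [20, 21].

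The closest hardness result is the reduction from vertex cover in [6], where the Euclidean dimension grows with the input. The nearly isometric placement of trees in the hyperbolic plane is well known [26]. Lemma 6 also controls arbitrary centers off the embedded trees. We are not aware of an earlier APX-hardness result for K-Means on a fixed symmetric space, or of an earlier classification by signature or rank.
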